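# Linear Assessment Policies, One Feature at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who are scored repeatedly can plan their effort across rounds. Harris, Heidari and Wu showed that a linear scoring policy can induce any such plan that is not dominated. Their proof treats linear effort conversions and relies on the KKT conditions of an auxiliary linear program. We give a self-contained proof by one short induction, which sets each feature's weight to an exchange rate. It assumes no duality or separation theorem and takes no derivatives. It recovers everything the original argument establishes, and it also covers arbitrary concave effort conversions. As in the original proof, the weights are not normalized round by round. We show that the theorem would be false under that requirement.

## 1 Introduction

Grades, credit scores and performance reviews shape the behavior they measure. An institution that publishes a scoring rule therefore needs to know which behaviors it can induce, and whether a weighted sum of features is enough to induce them.

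**The multi-round model.** Harris, Heidari and Wu [6] study a principal who assesses one agent over $T$ rounds, with part of the agent's effort carrying over between rounds. Their main structural result [6, Theorem 3.4] says that every undominated effort policy is a best response to some linear assessment policy. We give a simpler proof of this theorem. A variant of their classroom example shows the idea.

**Example 1.1.** A teacher gives two tests. Before test $t$, a student splits one unit of effort between cheating ($C_t$) and studying ($S_t$). Cheating pays more at once, but only studying lasts. The two marks are

$$o_1=3C_1+S_1,\qquad o_2=S_1+3C_2+S_2 .$$

The plan "study, then cheat" earns $(1,4)$, and it is optimal if only the second test counts. How much weight can the teacher put on the first test without disturbing this plan? At the student's best exchange rate, one extra point on the first test costs him half a point on the second. She uses this rate as the weight, and the plan remains optimal under the grade $\frac12o_1+o_2$.

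**Summary of our findings and techniques.** Our proof repeats this step once per feature. At first we forbid the agent to let any feature fall below its target. We then lift these prohibitions one at a time, replacing each by a weight. Each weight is justified by mixing two effort policies.

This removes every stage of the earlier proof: the linear program, its Lagrangian with three families of multipliers, the appeal to the KKT theorem, complementary slackness, and the description of best responses by gradients. The whole argument is in Section 3.1, and the rest of the paper contains consequences and sharpness examples.

### 1.1 Related work

Kleinberg and Raghavan [9] proved the one-round theorem by linear programming duality. The proof in [6, Appendix C] extends their method to several rounds, and it is the only earlier proof of the multi-round theorem that we know. Other variants of the model involve several agents [1] or a ladder of classifiers [7].

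The statement of our Lemma 3.4 is classical. Its concave case follows from the theorem of the alternative of Fan, Glicksberg and Hoffman [4], and its affine case is a form of Farkas' lemma [5]. Supporting efficient points by weighted sums is also an old idea [2, 8]. Quoting these results would conceal the work, so we use none of them.

The devices in our proof are classical too. The comparison of two ratios appears in Fourier–Motzkin elimination and in the extension step of the Hahn–Banach theorem. Handling two functions and then inducting follows Kneser's proof of the minimax theorem [10], and Bartl [3] gives a short inductive proof of Farkas' lemma. Our contribution is to arrange these devices into one direct proof for the stateful model, covering concave and linear conversions together.

## 2 Problem formulation

We use the model of [6], with $T$ rounds, $d$ actions and $n$ observable features.

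**From effort to observable features.** The agent chooses an *effort policy* from

$$X=\{\mathbf a=(\mathbf a_1,\dots,\mathbf a_T):\ \mathbf a_t\in\mathbb R^d_{\ge0},\ \|\mathbf a_t\|_1\le1\ \text{for all }t\}.$$

His features in round $t$ are

$$\mathbf o_t(\mathbf a)=\boldsymbol\sigma\Big(\mathbf s_0+\Omega\sum_{i<t}\mathbf a_i+\mathbf a_t\Big)\in\mathbb R^n .$$

Here $\mathbf s_0$ is his initial state, the matrix $\Omega$ describes carry-over, and the *effort conversion function* $\boldsymbol\sigma$ has concave coordinates. The conversion is *linear* if $\boldsymbol\sigma(\mathbf x)=W\mathbf x$. We need only that each coordinate $o_{t,k}$ is concave on $X$, and affine when the conversion is linear.

**Idle effort.** The agent's unspent budget is

$$I(\mathbf a)=\sum_{t=1}^T\big(1-\|\mathbf a_t\|_1\big).$$

This function is affine and nonnegative on $X$, and $I(\mathbf 0)=T$.

**Assessment policies.** The principal announces rules $f_1,\dots,f_T$, and the agent maximizes $\sum_t f_t(\mathbf o_t(\mathbf a))$ over $X$. A rule is *monotone* if it is nondecreasing in every feature and strictly increasing in at least one. A *linear assessment policy* $\boldsymbol\theta$ consists of vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_T\in\mathbb R^n_{\ge0}$, not all zero. It awards the total score

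$$Y_{\boldsymbol\theta}(\mathbf a)=\sum_{t=1}^T\boldsymbol\theta_t^\top\mathbf o_t(\mathbf a).$$

**Normalization.** Scaling all weights by one positive factor changes no best response. The model section of [6] further asks that each $\boldsymbol\theta_t$ lie in the probability simplex $\Delta^n$. The proof in [6] does not enforce this: its weights are unnormalized nonnegative dual variables. No proof could enforce it, because the theorem is false under that requirement, and even under the requirement that every $\boldsymbol\theta_t$ be nonzero (Appendix A). We therefore read the theorem as its original proof does. Proposition 3.6 treats the normalized case.

## 3 Equilibrium characterization

### 3.1 Linear assessment policies are optimal

**Definition 3.1 (Incentivizability).** An assessment policy *incentivizes* $\mathbf e\in X$ if $\mathbf e$ is among the agent's best responses to it.

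**Definition 3.2 (Dominated effort policy).** A policy $\mathbf e\in X$ is *dominated* if some $\mathbf a\in X$ has $I(\mathbf a)>0$ and $\mathbf o_t(\mathbf a)\ge\mathbf o_t(\mathbf e)$ coordinatewise for all $t$.

**Theorem 3.3 (Linear optimality).** *Let $\mathbf e\in X$ be undominated.*

*(a) For any concave effort conversion, some linear assessment policy $\boldsymbol\theta$ incentivizes $\mathbf e$.*

*(b) For a linear effort conversion, $\boldsymbol\theta$ can be chosen so that*

$$Y_{\boldsymbol\theta}(\mathbf a)+I(\mathbf a)\le Y_{\boldsymbol\theta}(\mathbf e)\qquad\text{for all }\mathbf a\in X. \tag{1}$$

Part (a) is [6, Theorem 3.4]. Part (b) says that idling in any round is strictly penalized. This is the extra information carried by the multipliers in the original proof (Appendix B). Both parts come from the following lemma, in which a *polytope* is a bounded subset of Euclidean space defined by finitely many weak linear inequalities.

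**Lemma 3.4 (Replacing constraints by weights).** *Let $u,h_1,\dots,h_m$ be real concave functions on a convex set $K$. Suppose that $u\le0$ wherever all $h_i\ge0$. Then there are $c,\theta_1,\dots,\theta_m\ge0$, not all zero, such that*

$$cu+\theta_1h_1+\dots+\theta_mh_m\le0\quad\text{on }K.$$

*If $K$ is a polytope and all the functions are affine, one can take $c=1$.*

*Proof.* We induct on $m$. For $m=0$, take $c=1$. For $m\ge1$, write $h=h_m$ and apply the induction hypothesis on $K\cap\{h\ge0\}$. This set is convex, and it is a polytope in the affine case. We obtain a concave combination $g=cu+\sum_{i<m}\theta_ih_i$ with

$$g\le0\quad\text{wherever }h\ge0 .$$

*Case 1: $h$ is positive somewhere.* Let $\theta_m$ be the best exchange rate,

$$\theta_m=\inf_{w:\,h(w)>0}\frac{-g(w)}{h(w)}\in[0,\infty).$$

Then $g+\theta_mh\le0$ wherever $h\ge0$. Now let $h(v)<0<h(w)$, and mix $v$ and $w$ in the proportion $h(w):|h(v)|$. By concavity of $h$, the mixture has $h\ge0$, and so it has $g\le0$. Concavity of $g$ then gives $h(w)g(v)+|h(v)|g(w)\le0$, that is,

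$$\frac{g(v)}{|h(v)|}\le\frac{-g(w)}{h(w)} .$$

Taking the infimum over $w$ shows that $g+\theta_mh\le0$ at $v$ as well.

*Case 2: $h\le0$ on $K$.* Then $h$ alone is a combination of the required kind. In the affine case we keep $g$ instead, so that $c=1$. Choose $\theta_m\ge0$ large enough that $g+\theta_mh\le0$ at the finitely many vertices of $K$ where $h<0$. At the other vertices, $h=0$ and $g\le0$. The inequality thus holds at every vertex, and hence on $K$. ∎

*Proof of Theorem 3.3.* Take $K=X$ and $u=I$, and let the $h_i$ be the $nT$ *feature gains*

$$h_{t,k}(\mathbf a)=o_{t,k}(\mathbf a)-o_{t,k}(\mathbf e).$$

The hypothesis of the lemma says exactly that $\mathbf e$ is undominated. Its conclusion reads

$$Y_{\boldsymbol\theta}(\mathbf a)+c\,I(\mathbf a)\le Y_{\boldsymbol\theta}(\mathbf e)\qquad\text{for all }\mathbf a\in X,$$

with $c=1$ for a linear conversion. If $\boldsymbol\theta$ were zero, then $c>0$ and the inequality would fail at $\mathbf a=\mathbf 0$. So $\boldsymbol\theta$ is a linear assessment policy. Since $cI\ge0$, it incentivizes $\mathbf e$. ∎

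Part (a) uses no outside result. Part (b) uses that a polytope is the convex hull of finitely many vertices, which needs no duality either. Call a point of the polytope a vertex if the inequalities tight at it, read as equations, determine it. There are finitely many such points. Any other point lies on a line along which its tight inequalities stay tight. The polytope cuts this line in a segment, and at each end a further inequality is tight. Induction on the number of slack inequalities finishes the argument.

### 3.2 Monotone and normalized policies

A different choice of $u$ compares linear and monotone policies directly.

**Corollary 3.5.** *If a sequence of monotone rules incentivizes $\mathbf e$, then so does a linear assessment policy. For a linear conversion, every $\boldsymbol\theta_t$ can be taken nonzero, so that each linear rule is itself monotone.*

The lemma also identifies the condition that must replace non-domination when each round is normalized.

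**Proposition 3.6.** *For any concave conversion, a linear policy with every $\boldsymbol\theta_t\in\Delta^n$ can incentivize $\mathbf e$ if and only if*

$$\sum_{t=1}^T\min_k h_{t,k}(\mathbf a)\le0\qquad\text{for all }\mathbf a\in X .$$

Both proofs are in Appendix C.

## 4 Equilibrium computation for linear effort conversions

The algorithmic result [6, Theorem 4.4] starts from an assessment policy $\boldsymbol\theta^0$ and a best response $\mathbf e^0$. It uses a membership-oracle method to find an $\epsilon$-optimal policy for the principal. Her utility is $\|\Lambda\sum_t\mathbf e_t\|_1$ for a nonnegative diagonal matrix $\Lambda$, and ties are broken in her favor.

That result assumes that the incentivizable set contains a ball around $\mathbf e^0$. Following the dimension count in [6], we take the ball inside the $T(d-1)$-dimensional set $F=\{\mathbf a\in X:I(\mathbf a)=0\}$. Under this assumption no optimization is needed.

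**Proposition 4.1.** *Let the conversion be linear. If a linear policy $\boldsymbol\theta^0$ incentivizes a relative interior point $\mathbf e^0$ of $F$, then $\boldsymbol\theta^0$ is exactly optimal for the principal.*

*Proof.* The affine function $Y_{\boldsymbol\theta^0}$ attains its maximum over $F$ at a relative interior point, so it is constant on $F$. Every point of $F$ is therefore a best response. Tie-breaking gives the principal $T\max_j\Lambda_{jj}$, which is her maximum over all of $X$. ∎

We make no claim about computing equilibria without this assumption. In particular, the convexity asserted in [6, Proposition 4.2] can fail (Example A.4).

## 5 Concluding discussion

We proved the optimality of linear assessment policies by choosing one weight at a time. The state dynamics entered only through the concavity of the features.

**Other dynamics.** Theorem 3.3 holds with the same proof under discounted or time-varying carry-over, and when the conversion function changes between rounds.

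**What any proof must contain.** The case $T=1$ already implies the minimax theorem. Given a positive matrix $M$, let $v=\max_{\mathbf x}\min_k(M\mathbf x)_k$, where $\mathbf x$ ranges over probability vectors. Take $W=[\,M\mid v\mathbf 1\,]$ and $\mathbf s_0=\mathbf 0$. Since $\min_k(W\mathbf a)_k\le v\|\mathbf a\|_1$, spending the whole budget on the last action is undominated. The theorem then gives a probability vector $\boldsymbol\theta$ with $M^\top\boldsymbol\theta\le v\mathbf 1$. Any proof must therefore either cite or supply an argument of this strength.

## A Formalizing the examples

Throughout, $\mathbf s_0=\mathbf 0$ and $\mathbf b_j$ denotes the $j$th standard basis vector. The first three examples have $T=2$, $d=2$ and $n=1$.

**Example A.1 (Rounds cannot be normalized separately).** Example 1.1 has $W=(3,1)$, $\Omega=\operatorname{diag}(0,1)$ and $\mathbf e=(\mathbf b_2,\mathbf b_1)$. Only $\mathbf e$ attains $o_2\ge4$, so it is undominated. The only normalized policy is $\theta_1=\theta_2=1$. Under it $\mathbf e$ scores $5$, while $(\mathbf b_1,\mathbf b_1)$ scores $6$.

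**Example A.2 (A round may need weight zero).** Keep $W$ and $\mathbf e$, and take $\Omega=\operatorname{diag}(1/3,1)$. Then $o_2=C_1+S_1+3C_2+S_2$, and $\mathbf e$ still has features $(1,4)$. It is undominated because $o_2\ge4$ requires both full budgets. But $(\mathbf b_1,\mathbf b_1)$ has features $(3,4)$, so every linear policy that incentivizes $\mathbf e$ has $\theta_1=0$.

**Example A.3 (Part (b) fails for general concave conversions).** Let $\sigma(x,y)=\sqrt x+\sqrt y$ and $\Omega=\operatorname{diag}(1,0)$. The unique maximizer of $o_1$ is $\mathbf e_1=(\frac12,\frac12)$. Given $\mathbf e_1$, the unique maximizer of $o_2$ is $\mathbf e_2=(\frac14,\frac34)$. Hence $\mathbf e$ is undominated. As $\mathbf e_1$ moves in the direction $(1,-1)$, the derivative of $o_1$ is zero and that of $o_2$ is positive. So every linear policy that incentivizes $\mathbf e$ has $\theta_2=0$. Idling in round 2 is then free, which rules out (1).

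**Example A.4 (The incentivizable set need not be convex).** Let $T=1$, and take the classroom parameters of [9]:

$$W=\begin{pmatrix}3&2&0\\0&2&3\end{pmatrix}.$$

Each of $\mathbf b_1$ and $\mathbf b_3$ uniquely maximizes one feature, so both are undominated and incentivizable. Their midpoint has features $(\frac32,\frac32)$. It is dominated by $\frac34\mathbf b_2$, and it scores strictly less than $\mathbf b_2$ under every monotone rule.

## B Recovering the earlier guarantees

**The multipliers of [6].** Let the conversion be linear, and let $\boldsymbol\theta$ satisfy (1). Put

$$\mathbf r_t=W^\top\boldsymbol\theta_t+\Omega^\top W^\top\sum_{i>t}\boldsymbol\theta_i,\qquad \gamma_t=\max_j r_{t,j}-1 .$$

Up to an additive constant, $Y_{\boldsymbol\theta}(\mathbf a)+I(\mathbf a)$ equals $\sum_t(\mathbf r_t-\mathbf 1)^\top\mathbf a_t$. By (1), $I(\mathbf e)=0$ and $\mathbf e$ maximizes this sum, so each $\mathbf e_t$ maximizes its own term. Comparing $\mathbf e_t$ with $\mathbf 0$ and with each basis vector gives

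$$\gamma_t\ge0,\qquad \mathbf r_t\le(1+\gamma_t)\mathbf 1,\qquad r_{t,j}=1+\gamma_t\ \text{ whenever }e_{t,j}>0 .$$

These are the conditions with which the proof in [6, Appendix C] concludes.

**The conversions of [9].** Part (b) also extends to features $o_{t,k}=\varphi_k(\ell_{t,k})$, where $\ell_{t,k}$ is affine and $\varphi_k$ is concave and differentiable with $\varphi_k'>0$. Domination means the same for $o$ as for $\ell$, and concavity gives

$$o_{t,k}(\mathbf a)-o_{t,k}(\mathbf e)\le\varphi_k'(\ell_{t,k}(\mathbf e))\,\big(\ell_{t,k}(\mathbf a)-\ell_{t,k}(\mathbf e)\big).$$

Take weights satisfying (1) for $\ell$, and divide each by the corresponding $\varphi_k'(\ell_{t,k}(\mathbf e))$. The resulting weights satisfy (1) for $o$.

## C Proofs of Corollary 3.5 and Proposition 3.6

*Proof of Corollary 3.5.* Let the rule in round $t$ be strictly increasing in feature $k_t$, and put $u=\sum_th_{t,k_t}$. An effort policy with all gains nonnegative and $u>0$ would score strictly more than $\mathbf e$ under these rules. No such policy exists, so Lemma 3.4 applies on $X$. Its conclusion says that the weights $\boldsymbol\theta_t+c\,\mathbf b_{k_t}$ incentivize $\mathbf e$. These vectors are not all zero. For a linear conversion $c=1$, so none of them is zero. ∎

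*Proof of Proposition 3.6.* If $\boldsymbol\theta_t\in\Delta^n$, then $\min_kh_{t,k}\le\sum_k\theta_{t,k}h_{t,k}$. Summing over $t$ shows that the condition is necessary.

Conversely, suppose the condition holds. Then Lemma 3.4 applies on $K=X\times\mathbb R^T$, with $u(\mathbf a,\mathbf z)=\sum_tz_t$ and the concave functions $h_{t,k}(\mathbf a)-z_t$. It gives

$$\sum_{t,k}\theta_{t,k}h_{t,k}(\mathbf a)+\sum_t\Big(c-\sum_k\theta_{t,k}\Big)z_t\le0\qquad\text{on }K.$$

Since $\mathbf z$ is unrestricted, $\sum_k\theta_{t,k}=c$ for every $t$. The coefficients are not all zero, so $c>0$. The vectors $\boldsymbol\theta_t/c$ lie in $\Delta^n$ and incentivize $\mathbf e$. ∎
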